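# Wireless Federated Conformal Prediction with Exact Coverage and Minimax-Optimal Noise Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated inference in which $K$ devices, each holding $n$ calibration scores quantized to $M$ levels, help a server calibrate a set predictor over a shared Gaussian channel. The wireless federated conformal prediction (WFCP) protocol of Zhu et al. guarantees coverage $1-\alpha$ by lowering the level $\alpha$ by $\sigma^2M/(4\alpha)$, where $\sigma^2$ is the effective noise power. We first show that a correction exponentially small in $\alpha^2/(\sigma^2M)$ suffices for the same protocol, and we find its asymptotically sharp value. We then introduce a protocol with the same power and bandwidth whose coverage is *exactly* $1-\alpha$ at every signal-to-noise ratio. Its regret with respect to an oracle predictor is asymptotically at most $\alpha(1-\alpha)/(Kn)+\ln^2M/(\pi^2K^2E)$, where $E$ is the received energy per device. At low energy per score, we prove that this is optimal, constants included, among all type-based protocols. Finally, in a noise-dominated regime, we determine the exact leading constant of the minimax regret over all one-shot protocols, including nonlinear ones.

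## I. Introduction

*Conformal prediction* (CP) uses held-out data to turn a trained model into a set predictor that contains the true label with a prescribed probability [2]. When these data reside on wireless devices, the server sees them only through a noisy channel. This paper asks what that noise must cost.

### A. Federated Reliable Inference

In the setting of Zhu et al. [1], devices and a server share a pre-trained model. The devices hold the calibration data, while the server holds the test input. WFCP uses *type-based multiple access* (TBMA) with orthogonal codewords to deliver a noisy histogram of the calibration scores. The server accumulates this histogram until it reaches a level $1-\alpha_c$. The main result of [1, Theorem 2] is that

$$\alpha_c=\alpha-\frac{\sigma^2M}{4\alpha}\tag{1}$$

ensures coverage of at least $1-\alpha$.

### B. The Cost of Channel Noise

This guarantee leaves three possible losses. The correction (1) uses only the second moment of the noise. The guarantee is one-sided, so the predictor may over-cover substantially. Moreover, accumulating a histogram sums up to $M$ noise terms, so the required energy grows linearly with the resolution. We address all three, and prove converse results that identify the unavoidable cost.

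### C. Related Work

*Federated CP.* Noiseless one-shot schemes were developed in [3], [4]. Recent work treats group-conditional coverage [5] and Byzantine devices [6], and uses federated CP as an application of digital over-the-air computation [7]. To our knowledge, (1) remains the best coverage guarantee for the channel of [1].

*TBMA and over-the-air estimation.* TBMA originates in [8]. Reference [9] derives lower bounds for estimation over Gaussian multiple access channels from Fisher information and the van Trees inequality. We follow the same general route, with a different information bound.

*Private quantiles.* Reference [10] compensates for privacy noise in CP by inflating the quantile level. Reference [11] calibrates private tests against the convolution of the null law and the noise law, an idea that we apply to smoothed conformal ranks [2]. Squared logarithms arise in locally private estimation of quantiles and distribution functions [12]–[14]. Those results concern individually randomized single samples and do not give conformal coverage.

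*Borrowed tools.* Our codebook is the Fourier factorization of the comparison matrix due to Henzinger and Upadhyay [15], whose norm goes back to Mathias [16]. The converse uses a Hilbert kernel, as Srinivasan and Yehudayoff [17] do for the discrepancy of greater-than, and a Ramsey reduction in the spirit of [18]. The nonlinear protocol draws on hierarchical histograms [19] and on the use of heavy tree nodes in [20].

### D. Contributions and Organization

- For the unmodified WFCP protocol, we replace (1) by a correction that is always smaller and is asymptotically sharp (Theorem 1).
- We give a TBMA protocol with exact finite-sample coverage and a noise penalty of order $\ln^2M$ instead of $M$ (Theorem 2).
- We prove a converse for arbitrary one-shot protocols (Theorem 3). It matches Theorem 2 within the TBMA class.
- We construct a nonlinear protocol that attains the converse when channel noise dominates (Theorem 4).

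Sec. II defines the problem. Sec. III analyzes WFCP, Sec. IV presents the new protocol, and Sec. V establishes optimality. Sec. VI gives numerical examples, and Sec. VII concludes. All proofs are in the Appendix.

## II. Setting and Problem Definition

### A. Setting

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The pre-trained model and a quantizer assign to each input-label pair a score bin $m(x,y)\in[M]=\{1,\dots,M\}$, where $M\ge2$. Larger bins indicate less plausible labels. A set predictor $\Gamma$ is *reliable* if $\Pr(y\in\Gamma(x))\ge\beta$ for every data distribution.

We write $[z]_a^b=\min\{b,\max\{a,z\}\}$ and $z^+=\max\{z,0\}$. The variable $G$ is standard Gaussian, with distribution function $\Phi$.

### B. Data Model

There are $K$ active devices. Device $k$ holds the bins $X_{k,1},\dots,X_{k,n}$ of its calibration points, and $N=Kn$. These bins and the test bin $X_0$ are i.i.d. with an unknown law $p$ on $[M]$. Let $F_m=p_1+\dots+p_m$, with $F_0=0$. Let $N_m$ count the calibration points whose bin is at most $m$.

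### C. Communication Model

As in [1], we condition on the fading realization, and the active devices invert their channels over $T\ge M$ channel uses. After normalization, the server receives

$$Y=\sum_{k=1}^Kf_k+Z,\qquad Z\sim\mathcal N(0,I_T),\qquad \|f_k\|^2\le E.\tag{2}$$

In the notation of [1], $E=T\,h_{\min}^2\,\mathrm{SNR}$.

In a *one-shot protocol*, $f_k$ is any function of the bins at device $k$. From $Y$, the server forms decisions $\psi(m)\in\{0,1\}$ and outputs $\Gamma(x)=\{y:\psi(m(x,y))=1\}$. Private and shared randomness are allowed. A *TBMA protocol* is one of the form

$$f_k=\frac{\sqrt E}{n}\sum_{i=1}^nc_{X_{k,i}},\qquad \|c_m\|\le1.\tag{3}$$

WFCP is the case of orthonormal codewords $c_m$.

### D. Efficiency Criterion

Exact coverage alone is easy to obtain: output all labels with probability $\beta$, and none otherwise. We therefore also measure the distance from an oracle that knows $p$.

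Let $\xi$ be an independent uniform variable on $[0,1]$, available to the protocol for breaking ties. The population rank

$$U=F_{X_0-1}+\xi p_{X_0}$$

is uniform on $[0,1]$, and the oracle includes the test label when $U\le\beta$. Define the *regret*

$$D(p)=2\,\mathbb E\Big[|U-\beta|\;\mathbb 1\big\{\psi(X_0)\ne\mathbb 1\{U\le\beta\}\big\}\Big].\tag{4}$$

For a threshold rule $\psi(m)=\mathbb 1\{m\le\tau\}$, such as WFCP, we have $D(p)=\mathbb E(F_\tau-\beta)^2$. This is the mean squared error of the conditional coverage.

The regret also controls the average set size, which is the inefficiency measure of [1]. Suppose that all $p_m>0$. For $u\in(F_{m-1},F_m]$, let $g(u)$ be the mean number of labels in bin $m$ divided by $p_m$, so that $\mathbb E|\Gamma(x)|=\mathbb E[g(U)\psi(X_0)]$. If $|g(u)-g(\beta)|\le C|u-\beta|$, the average size exceeds that of the oracle by at most

$$g(\beta)\big(\Pr(y\in\Gamma(x))-\beta\big)+CD(p)/2 .$$

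Exact coverage eliminates the first term.

## III. Sharp Correction for WFCP

### A. Background on WFCP

The WFCP server forms a noisy histogram whose partial sums, for $m<M$, are $N_m/(N+1)+S_m$. Here $S_m$ is a random walk with $\mathcal N(0,\sigma^2)$ steps, independent of the data. When all $T$ channel uses are employed,

$$\sigma=\frac{n}{(N+1)\sqrt E}\le\frac1{K\sqrt E}.\tag{5}$$

The threshold $\tau$ is the first $m<M$ at which the partial sum is at least $1-\alpha_c$, or $M$ if there is none.

### B. Reliability Analysis

Define

$$H_v(a)=\mathbb E\,[a+\sqrt v\,G]_0^2,$$

the mean of a Gaussian variable clipped to the interval $[0,2]$. For $v>0$, this function increases continuously and strictly from $0$ to $2$.

**Theorem 1.** *Let $v=\sigma^2(M-1)$.*

*(i) For every real $\alpha_c$, WFCP satisfies $\Pr(y\notin\Gamma(x))\le H_v(\alpha_c)$. Hence it is reliable with $\alpha_c=\alpha^*:=H_v^{-1}(\alpha)$.*

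*(ii) The level $\alpha^*$ is strictly larger than (1). If $v\le4\alpha^2$, then*

$$0\le\alpha-\alpha^*\le0.52\sqrt v\,e^{-\alpha^2/(2v)}.$$

*(iii) Fix $v>0$ and $\alpha_c<1$. As $M,N\to\infty$, the supremum over $p$ of the miscoverage converges to $H_v(\alpha_c)$. Thus no fixed level above $\alpha^*$ is reliable for all $M$ and $N$.*

*Proof:* See Appendix A.

## IV. Wireless Federated Conformal Prediction with Exact Coverage

WFCP examines the noise at a bin selected by the noise itself. We instead estimate the conformal rank of each candidate label separately. The noise affecting the true label then has a known law, and the codewords need not be orthogonal.

### A. TBMA-Based Communication Protocol

A *comparison code of norm $\lambda$* consists of unit codewords $c_1,\dots,c_M$, vectors $d_0,\dots,d_M$ of norm at most $\lambda$, and scalars $o_0,\dots,o_M$ such that

$$\mathbb 1\{i\le m\}=o_m+\langle d_m,c_i\rangle .\tag{6}$$

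Orthonormal codewords give norm $\sqrt M/2$, with $o_m=m/M$ and $d_m=\sum_i(\mathbb 1\{i\le m\}-m/M)c_i$. The next lemma restates the construction of [15] in the form we need.

**Lemma 1 (Fourier code).** *There is a comparison code in $\mathbb R^M$ with $o_m=1/2$ and norm $\lambda_M\le\pi^{-1}\ln M+0.6$.*

The devices transmit (3) using a comparison code. No shared randomness is needed.

### B. Estimate of the Conformal Rank

The server computes

$$\hat N_m=No_m+\frac n{\sqrt E}\langle d_m,Y\rangle=N_m+\frac n{\sqrt E}\langle d_m,Z\rangle .$$

It draws $\xi$ and an independent standard Gaussian variable $G'$. With $d_{m,\xi}=(1-\xi)d_{m-1}+\xi d_m$, it forms

$$\hat V(m)=\frac{(1-\xi)\hat N_{m-1}+\xi(\hat N_m+1)}{N+1}+\sigma\sqrt{\lambda^2-\|d_{m,\xi}\|^2}\;G'.\tag{7}$$

The last term makes the noise variance equal to $\sigma^2\lambda^2$ for every $m$ and $\xi$.

### C. Set Predictor

Let $\beta_c$ be the unique solution of $\mathbb E[\beta_c+\sigma\lambda G]_0^1=\beta$. The server outputs

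$$\Gamma(x)=\{y:\hat V(m(x,y))\le\beta_c\}.\tag{8}$$

These sets are nested in $\alpha$. Unlike those of WFCP, they need not be sublevel sets of the score.

### D. Reliability Analysis

**Theorem 2.** *For every $K,n,M,E,\alpha$ and $p$, and every comparison code of norm $\lambda$, the predictor (8) satisfies*

$$\Pr(y\in\Gamma(x))=1-\alpha,\qquad D(p)\le\frac{\alpha\beta}{N}+\frac1{4N^2}+\frac{\lambda^2}{K^2E}.\tag{9}$$

*The coverage identity requires only exchangeability of the calibration and test bins.*

*Proof:* See Appendix B, which also proves Lemma 1.

With orthonormal codewords, exact coverage thus requires a change only at the receiver, and $\lambda^2=M/4$. The Fourier code gives $\lambda^2\le(\pi^{-1}\ln M+0.6)^2$.

## V. Minimax Optimality

### A. A Converse for All One-Shot Protocols

Define

$$b_\ell=\binom{n-1}{\ell-1}\beta^{\ell-1}\alpha^{n-\ell}\quad(\ell\in[n]),\qquad \rho=n^2\sum_{\ell=1}^nb_\ell^2 .\tag{10}$$

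Here $b_\ell$ is the probability that a score located at the target quantile has rank $\ell$ on its device. We have $\rho\ge n$, and $\rho=1$ when $n=1$.

**Theorem 3.** *Fix $n$ and $\alpha$. Let $M\to\infty$, $E\to0$ and $K^2E/\ln^2M\to\infty$. If $n\ge2$, assume also $K^2E/\ln^4M\to\infty$. Then every sequence of one-shot protocols, with any number of channel uses, satisfies*

$$\sup_pD(p)\ge(1-o(1))\left(\frac{\alpha\beta}N+\frac{\ln^2M}{\pi^2\rho K^2E}\right).\tag{11}$$

*If $E$ is only bounded, (11) holds with $E$ replaced by $\kappa=e^{E+\sqrt E}\big(e^{(1+\sqrt E)E}-1\big)$.*

**Corollary 1.** *Fix $\alpha$ and allow $n$ to vary. Let $M\to\infty$, $E/n^2\to0$ and $K^2E/\ln^2M\to\infty$. The minimax regret of reliable TBMA protocols is*

$$(1+o(1))\left(\frac{\alpha\beta}N+\frac{\ln^2M}{\pi^2K^2E}\right),$$

*and (8) with the Fourier code attains it. If the codewords must be orthonormal, as in WFCP, and $K^2E/M\to\infty$, the minimax regret is*

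$$(1+o(1))\left(\frac{\alpha\beta}N+\frac{M}{4K^2E}\right).$$

*Proof:* Both results are proved in Appendix C.

The condition $E/n^2\to0$ means that the channel does not resolve individual scores. Under it, no receiver can remove the linear dependence of WFCP on $M$.

### B. Attaining the Converse with Nonlinear Encoding

**Theorem 4.** *Fix $n$ and $\alpha$. Let $M\to\infty$, $T\ge5M$, $K^2E/\ln^4M\to\infty$ and $KE/\ln^2M\to0$. Taking the infimum over all reliable one-shot protocols,*

$$\inf\,\sup_pD(p)=(1+o(1))\,\frac{\ln^2M}{\pi^2\rho K^2E}.$$

*Proof:* See Appendix D.

In the optimal protocol, each device sends its $\ell$-th smallest score with amplitude proportional to $b_\ell$. It does so only at those resolutions at which this score is separated from its other scores, which makes the transmitted components orthogonal. The omitted information concerns regions of large probability and can be recovered with little energy.

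## VI. Numerical Examples

The following values are evaluations of the formulas above. For $\alpha=0.1$, the corrections for WFCP compare as follows.

| $\sqrt v$ | Lower bound $v/(4\alpha)$ on the correction in (1) | $\alpha-\alpha^*$ |
|---|---|---|
| $\alpha$ | $2.5\times10^{-2}$ | $1.0\times10^{-2}$ |
| $\alpha/2$ | $6.3\times10^{-3}$ | $4.3\times10^{-4}$ |
| $\alpha/3$ | $2.8\times10^{-3}$ | $1.3\times10^{-5}$ |

For $M=20$, $256$ and $4096$, the factor $\lambda^2$ in (9) equals $5$, $64$ and $1024$ with orthonormal codewords. With the Fourier code it is at most $2.5$, $5.6$ and $10.6$. For $n=10$ and $\alpha=0.1$, Theorem 4 gives a further asymptotic gain of $\rho\approx33$.

## VII. Conclusions and Outlooks

Gaussian channel noise does not force federated CP to over-cover. Its cost appears in the regret, where at low energy it scales as $\ln^2M/(K^2E)$ with the constants found above.

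Theorem 1(i)–(ii) and Theorem 2 hold in finite samples, whereas the optimality statements are asymptotic. The protocol of Theorem 4 is reliable, but its coverage is not exact. We have not determined the minimax regret at high energy, or its sharp constant for nonlinear protocols when sampling and channel errors are comparable. It also remains open whether threshold predictors can match (9).

## Appendix

### A. Proof of Theorem 1

Write $a=\alpha_c$. Realize the noise as $S_m=W(\sigma^2m)$ for a standard Brownian motion $W$ independent of the data. The process $H_{v-t}(a+W(t))$, $0\le t\le v$, is a bounded martingale.

**First step: Exchangeability.** As in [1], let $F^*$ be the empirical distribution function of all $N+1$ bins. Let $\tau^*$ be the threshold obtained with $F_m^*$ in place of $N_m/(N+1)$. Since $F^*_m\ge N_m/(N+1)$, we have $\tau^*\le\tau$. Given $F^*$ and $W$, the test bin has distribution function $F^*$. Therefore

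$$\Pr(X_0>\tau)\le\mathbb E(1-F^*_{\tau^*})\le\mathbb E\,[a+W(\theta)]_0^1,\qquad\theta=\sigma^2\min\{\tau^*,M-1\}.$$

The second inequality uses the crossing condition when $\tau^*<M$, and $F^*_M=1$ otherwise.

**Second step: Optional stopping.** For $z\in[0,1]$,

$$H_t(z)=z+\mathbb E(\sqrt tG-z)^+-\mathbb E(\sqrt tG-(2-z))^+\ge z,$$

and $H_t(1)=1$. Nonnegativity and monotonicity then give $H_t(z)\ge[z]_0^1$ for all real $z$. Given $F^*$, the time $\theta\le v$ is a stopping time. Hence

$$\mathbb E[a+W(\theta)]_0^1\le\mathbb EH_{v-\theta}(a+W(\theta))=H_v(a),$$

which proves (i).

**Third step: Size of the correction.** By strict Jensen's inequality,

$$H_v(a)\le\mathbb E(a+\sqrt vG)^+=\tfrac12\big(a+\mathbb E|a+\sqrt vG|\big)<\tfrac12\big(a+\sqrt{a^2+v}\big).$$

The right side equals $\alpha$ at $a=\alpha-v/(4\alpha)$. Thus $\alpha^*>\alpha-v/(4\alpha)$, which exceeds (1). Also $\alpha^*\le\alpha$, because $H_v(\alpha)\ge\alpha$. If $v\le4\alpha^2$, then $\alpha^*\ge0$ and $(\alpha^*)^2\ge\alpha^2-v/2$. Consequently,

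$$\alpha-\alpha^*\le\mathbb E(\sqrt vG-\alpha^*)^+\le\sqrt{\frac v{2\pi}}\,e^{-(\alpha^*)^2/(2v)}\le\frac{e^{1/4}}{\sqrt{2\pi}}\sqrt v\,e^{-\alpha^2/(2v)}.$$

This proves (ii).

**Final step: Sharpness.** Let $p$ be uniform on the last $\lfloor\sqrt M\rfloor$ bins. Almost surely, $\max_{t\le v}W(t)\ne1-a$.

If this maximum exceeds $1-a$, then for all large $M$ the rule stops before the support of $p$, so $1-F_\tau=1$. Otherwise it does not stop there. On the support, the partial sums equal $F_m+W(v)+o_P(1)$ uniformly, and the increments of $F$ tend to zero. In this case $1-F_\tau\to(a+W(v))^+$ in probability.

In both cases the limit is $H_{v-\theta'}(a+W(\theta'))$, where $\theta'$ is the minimum of $v$ and the hitting time of $1-a$. Bounded convergence and optional stopping give $\mathbb E(1-F_\tau)\to H_v(a)$. ∎

### B. Proofs of Lemma 1 and Theorem 2

**First step: The Fourier code.** For $j\in[M]$, put $\theta_j=(2j-1)\pi/M$ and $w_j=1/(2M\sin(\theta_j/2))$. Let $\lambda_M=\sum_jw_j$. We have

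$$\frac{\sin((r+\frac12)\theta)}{\sin(\theta/2)}=1+2\sum_{l=1}^r\cos l\theta,\qquad\sum_j\cos l\theta_j=0\quad(0<l<M).$$

Hence $\sum_jw_j\sin(\theta_jz)=\frac12\operatorname{sign}z$ for every $z\in\mathbb Z+\frac12$ with $|z|<M$. Define

$$c_i=\Big(\sqrt{w_j/\lambda_M}\,\big(\cos(\theta_j(i-\tfrac12)),\ \sin(\theta_j(i-\tfrac12))\big)\Big)_{j},$$

$$d_m=\Big(\sqrt{w_j\lambda_M}\,\big(\sin(\theta_jm),\ -\cos(\theta_jm)\big)\Big)_{j}.$$

Then $\|c_i\|=1$, $\|d_m\|=\lambda_M$ and $\langle d_m,c_i\rangle=\frac12\operatorname{sign}(m-i+\frac12)$, which is (6). Projecting onto the span of the codewords reduces the dimension to at most $M$.

We have $w_1=w_M\le1/(2\sqrt2)$. Since the cosecant is convex on $(0,\pi)$, the remaining weights sum to at most

$$\frac1{2\pi}\int_{\pi/M}^{\pi-\pi/M}\frac{dt}{\sin t}=\frac1\pi\ln\cot\frac\pi{2M}\le\frac1\pi\ln\frac{2M}\pi .$$

Adding these bounds proves Lemma 1.

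**Second step: Coverage.** Put $s=\sigma\lambda$. By (7), $\hat V(X_0)=V+sG$, where

$$V=\frac{N_{X_0-1}+\xi(N_{X_0}-N_{X_0-1}+1)}{N+1}.$$

Conditionally on the data and $\xi$, the variable $G$ is standard Gaussian, so it is independent of them.

Given the multiset of all $N+1$ bins, $X_0=m$ with probability $F_m^*-F^*_{m-1}$, and $V$ is then uniform on $[F^*_{m-1},F^*_m]$. Thus $V$ is uniform on $[0,1]$. The coverage is $\Pr(V+sG\le\beta_c)=\mathbb E[\beta_c-sG]_0^1=\beta$.

**Third step: Removing ties.** Let $\varphi(z)=\Phi((\beta_c-z)/s)$. Exact coverage turns (4) into

$$D(p)=2\,\mathbb E[U\varphi(V)]-\beta^2.$$

Generate the $N+1$ bins by applying the quantile function of $p$ to i.i.d. uniform variables $U_0,\dots,U_N$, with $U_0$ corresponding to the test point. Let $R$ be the rank of $U_0$ among them, and put $V'=(R-1+\xi)/(N+1)$.

Given the bins, the pairs $(U,V)$ and $(U_0,V')$ have the same marginals, and both $U$ and $V$ increase with $\xi$. Since $\varphi$ decreases, the rearrangement inequality gives

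$$\mathbb E[U\varphi(V)]\le\mathbb E[U_0\varphi(V')]=\frac{\mathbb E[R\varphi(V')]}{N+2}.$$

The equality uses $\mathbb E[U_0\mid R,\xi]=R/(N+2)$.

**Final step: Regret.** Write $R=(N+1)V'+\frac12+(\frac12-\xi)$. The variable $V'$ is uniform, so $\mathbb E\varphi(V')=\beta$. With $C=[\beta_c-sG]_0^1$,

$$2\,\mathbb E[V'\varphi(V')]=\mathbb EC^2=\beta^2+\operatorname{Var}C\le\beta^2+s^2,$$

because clipping is 1-Lipschitz.

As a function of $V'$, the term $\frac12-\xi$ is a sawtooth. Its antiderivative vanishes at $0$ and $1$ and lies in $[0,1/(8(N+1))]$. Integration by parts gives $\mathbb E[(\frac12-\xi)\varphi(V')]\le1/(8(N+1))$. Altogether,

$$D(p)\le\frac{(N+1)s^2+\alpha\beta+1/(4(N+1))}{N+2},$$

and (5) yields (9). ∎

### C. Proofs of Theorem 3 and Corollary 1

We prove the version with $\kappa$, which suffices because $\kappa\ge E$ and $\kappa/E\to1$ as $E\to0$. Let $\omega$ collect all the randomness of the protocol, including $\xi$. Fix $A>0$ and positive integers $B$ and $L$. Asymptotic notation is for fixed $n,\alpha,A,B,L$.

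We use the van Trees inequality [21] in the following form. In a regular model, give the parameter $u$ the prior density $\varepsilon^{-1}\cos^2(\pi u/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$, and let $\bar I$ be the prior mean of the Fisher information. Then every estimator satisfies

$$\mathbb E(\hat u-u)^2\ge(\bar I+\pi^2/\varepsilon^2)^{-1}.\tag{12}$$

Given $\omega$, our likelihoods are finite Gaussian mixtures with weights polynomial in $u$, so they are regular.

**First step: Information carried by one device.** Let $\gamma_f$ be the density of $\mathcal N(f,I)$. Let $\Psi$ be a Hilbert-space feature map for the positive semidefinite kernel

$$\langle\Psi(f),\Psi(f')\rangle=e^{E+\sqrt E}\big(e^{(1+\sqrt E)\langle f,f'\rangle}-1\big).$$

On the ball $\|f\|^2\le E$, we have $\|\Psi(f)\|^2\le\kappa$. Let $\nu$ be a probability measure and $\mu$ a signed measure of total mass zero, both finitely supported in this ball. We claim that

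$$\int\frac{\big(\int\gamma_f(y)\,d\mu(f)\big)^2}{\int\gamma_z(y)\,d\nu(z)}\,dy\le\Big\|\int\Psi\,d\mu\Big\|^2.\tag{13}$$

By convexity of the reciprocal, it suffices to take $\nu$ concentrated at one point $z$. The left side is then $\iint e^{\langle f-z,f'-z\rangle}d\mu\,d\mu$. With $\zeta=E^{1/4}$, the Schur product theorem shows that

$$e^{\langle f-z,f'-z\rangle}\big(e^{\langle\zeta f+z/\zeta,\ \zeta f'+z/\zeta\rangle}-1\big)=e^{(1+\zeta^{-2})\|z\|^2}e^{(1+\zeta^2)\langle f,f'\rangle}-e^{\langle f-z,f'-z\rangle}$$

is a positive semidefinite kernel. Since $(1+\zeta^{-2})\|z\|^2\le E+\sqrt E$ and $\mu$ has mass zero, (13) follows.

**Second step: Ramsey reduction.** By Ramsey's theorem, there is an integer $B'$ with the following property: every coloring of the $n$-subsets of $[B']$ with $(B+1)^n$ colors has a set of size $2B+1$ whose $n$-subsets share one color.

Split the bins into $B'$ consecutive blocks, discarding a remainder. Each block consists of $Q=\lfloor M/(B'(L+1))\rfloor$ bins called *sites*, each followed by a *gap* of $L$ bins.

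For $n$ given bins, average $\Psi(f_k)$ over their orderings. Regard the result $\bar\Psi$ as a function of $(k,\omega)$, with the $L^2$ norm for uniform $k$. Then $\bar\Psi$ is a symmetric Hilbert-valued function on $[M]^n$ with $\|\bar\Psi\|^2\le\kappa$.

For blocks $I_1<\dots<I_n$, let $X_\ell$ be independent uniform sites of $I_\ell$. Define $a_\ell(I)\ge0$ by

$$\kappa\,a_\ell(I)^2=\mathbb E\big\|\mathbb E[\bar\Psi\mid X_\ell]-\mathbb E\bar\Psi\big\|^2 .$$

These centered projections are orthogonal, so $\sum_\ell a_\ell(I)^2\le1$. Color $I$ by $(\lfloor Ba_\ell(I)\rfloor)_\ell$. We obtain $2B+1$ blocks and a vector $a$ such that

$$\|a\|\le1,\qquad a_\ell(I)\le a_\ell+1/B\tag{14}$$

for all $I$ among these blocks. Call the middle block *central*. Let $p_-$ and $p_+$ be uniform on the sites of the $B$ selected blocks to its left and right, respectively.

**Third step: A family of distributions.** Put $R=\lfloor Q/\ln Q\rfloor$. For $z\in\mathbb Z+\frac12$, define

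$$\phi(z)=\frac{(1-|z|/R)^+}{z},\qquad\Lambda=\sum_{z>0}\phi(z)=\ln R+O(1)=(1+o(1))\ln M.$$

The Fourier transform of $\phi$ has modulus

$$4\,\Big|\sum_{l<2R,\ l\text{ odd}}\Big(1-\frac l{2R}\Big)\frac{\sin(l\theta/2)}l\Big|.$$

This is $\pi$ times the modulus of a Fejér mean of the $\pm1$ square wave, and is therefore at most $\pi$.

Let $t$ be uniform on $\{R,\dots,Q-R\}$. On the central sites $i\in[Q]$, put $h_t(i)=\phi(t+\frac12-i)/\Lambda$. This signed measure has mass $1$ to the left of gap $t$ and mass $-1$ to its right. For any Hilbert-valued $g$ with mean $\bar g$ over the sites, Plancherel's theorem gives

$$\Big(\mathbb E_t\Big\|\sum_ih_t(i)g(i)\Big\|^2\Big)^{1/2}\le\frac{\pi+o(1)}{\ln M}\Big(\frac1Q\sum_i\|g(i)-\bar g\|^2\Big)^{1/2}.\tag{15}$$

Set $\rho_B=n^2(\|b\|+2n^2/B)^2$ and

$$v_1=\frac{\alpha\beta}N,\qquad v_2=\frac{\ln^2M}{\pi^2\rho_BK^2\kappa},\qquad r=\frac{v_2}{v_1+v_2},\qquad\varepsilon=A\sqrt{v_1+v_2}.$$

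The hypotheses imply $\varepsilon\to0$ and $K\varepsilon\to\infty$. For $n\ge2$, they also imply $K/\ln^2M\to\infty$ and $\varepsilon\ln M\to0$.

Let $q_t$ be uniform on gap $t$ of the central block. For $|u|\le\varepsilon$, define

$$p_{t,u}=\big(\beta-2\varepsilon+(1-r)u\big)p_-+\big(\alpha-2\varepsilon-(1-r)u\big)p_++\varepsilon|h_t|+ru\,h_t+2\varepsilon q_t.$$

For small $\varepsilon$, this is a probability law. The central block has mass $4\varepsilon$, and the mass to the left of gap $t$ is $\beta-\varepsilon+u$.

**Fourth step: Fisher information.** In addition to $Y$, reveal $t$, $\omega$, and the *type* of every device, meaning its numbers of left, central and right samples. The types carry information $(1+o(1))(1-r)^2/v_1$ about $u$.

Given the revealed variables, the devices are independent. The score of $Y$ is the sum of the conditional expectations, given $Y$, of their individual scores. The $L^2$ norm of the $k$-th term cannot decrease if the other devices' data are also given, which amounts to observing $f_k+Z$. By (13) and the triangle inequality, the conditional information in $Y$ is thus at most $(\sum_kJ_k)^2$, where

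$$J_k=\big\|\partial_u\,\mathbb E[\Psi(f_k)\mid\text{type of device }k,\ t,\ \omega]\big\|.$$

For a type $\tau$, let $P_u(\tau)$ be its probability. Let $j(\tau)$ be the root mean square of $J_k$ over $(k,t,\omega)$ when the type is $\tau$. The types are independent across devices, and their law does not depend on $(t,\omega)$. The Cauchy–Schwarz and Minkowski inequalities give

$$\mathbb E\Big(\sum_kJ_k\Big)^2\le K^2\Big(\sum_\tau P_u(\tau)j(\tau)\Big)^2+K\sum_\tau P_u(\tau)j(\tau)^2.\tag{16}$$

Given the type, only the central samples have a law depending on $u$, and its derivative is $rh_t/(4\varepsilon)$. There are three cases.

- *No central sample.* Then $j(\tau)=0$.
- *At least two central samples.* This requires $n\ge2$ and has probability $O(\varepsilon^2)$. Since $\|h_t\|_1=2$, we have $j(\tau)\le nr\sqrt\kappa/(2\varepsilon)$.
- *One central sample and $\ell-1$ left samples.* This has probability $(1+o(1))4\varepsilon nb_\ell$. Condition on the blocks of the other samples, and apply (15) to the conditional mean $g(i)$ of $\bar\Psi$ given central site $i$. If these blocks are distinct, (14) bounds the last factor of (15) by $\sqrt\kappa(a_\ell+1/B)$. Otherwise, which has probability at most $n^2/B$, that factor is at most $\sqrt\kappa$. Averaging gives
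$$j(\tau)\le\frac r{4\varepsilon}\cdot\frac{(\pi+o(1))\sqrt\kappa}{\ln M}\Big(a_\ell+\frac{2n^2}B\Big).$$

Now use $\langle a,b\rangle\le\|b\|$, $\sum_\ell b_\ell=1$, and, for $n\ge2$, $\varepsilon\ln M\to0$. The first term of (16) is at most $(1+o(1))r^2/v_2$. The second is

$$O\Big(Kr^2\kappa\Big(\frac1{\varepsilon\ln^2M}+\mathbb 1\{n\ge2\}\Big)\Big)=o(r^2/v_2).$$

All bounds are uniform in $u$. By the chain rule for Fisher information,

$$\bar I\le(1+o(1))\Big(\frac{(1-r)^2}{v_1}+\frac{r^2}{v_2}\Big)=\frac{1+o(1)}{v_1+v_2}.\tag{17}$$

**Final step: From prediction to estimation.** In the $i$-th bin of gap $t$, we have $U-\beta=u-z_i$, where $z_i=\varepsilon-2\varepsilon(i-1+\xi)/L$. Divide $[-\varepsilon,\varepsilon]$ into $L$ equal cells. On the cell containing $z_i$, let $\tilde\psi$ equal the decision for that bin.

Restricting (4) to the gap gives a Riemann sum whose integrand is 1-Lipschitz on each cell. Hence

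$$D(p_{t,u})\ge2\,\mathbb E\int_{-\varepsilon}^\varepsilon\big[(u-z)^+\tilde\psi(z)+(z-u)^+(1-\tilde\psi(z))\big]dz-\frac{8\varepsilon^2}L.$$

Put $\hat u=\varepsilon-\int\tilde\psi$. If $\hat u<u$, then $\tilde\psi=1$ on a set of measure at least $u-\hat u$ to the left of $u$. If $\hat u>u$, then $\tilde\psi=0$ on a set of measure at least $\hat u-u$ to its right. In either case, twice the integral is at least $(\hat u-u)^2$.

Averaging over $t$ and $u$, and using (12) and (17), gives

$$\sup_pD(p)\ge(v_1+v_2)\Big(\frac1{1+\pi^2/A^2+o(1)}-\frac{8A^2}L\Big).$$

Take the limit along the sequence, and then let $L$, $A$ and $B$ tend to infinity in this order. Since $\rho_B\to\rho$, Theorem 3 follows. ∎

**Proof of Corollary 1.** Theorem 2 gives both upper bounds. A TBMA protocol is also a protocol with $N$ devices, one sample each, and energy $E/n^2$. Since $N^2E/n^2=K^2E$, Theorem 3 with one sample per device gives the first lower bound.

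For orthonormal codewords, make the same reduction and repeat the proof without the Ramsey step. Concentrate $p_-$ and $p_+$ at bins $1$ and $M$. Use a single gap of $L$ bins. Let $h$ equal $1/Q$ on the $Q=\lfloor(M-L-2)/2\rfloor$ bins to its left, and $-1/Q$ on the $Q$ bins to its right. The features of distinct codewords are orthogonal with squared norm $\kappa$, so

$$\Big\|\sum_ih(i)\Psi(f(i))\Big\|^2=\frac{2\kappa}Q=(1+o(1))\frac{4\kappa}M .$$

This replaces (15). The rest of the proof applies with $2/\sqrt M$ in place of $\pi/\ln M$ and $\rho_B=1$. ∎

### D. Proof of Theorem 4

The hypotheses imply $K/\ln^2M\to\infty$ and $E\to0$, so Theorem 3 gives the lower bound. Put

$$s=\frac{\ln M}{\pi K\sqrt E},\qquad\epsilon=\frac1{K\sqrt E}+\frac1{\sqrt K},\qquad\delta=\sqrt{\epsilon/s}.$$

Then $s\to0$, $\delta\to0$ and $\epsilon/\delta=s\delta$. For $n=1$, the upper bound follows from Theorem 2, so assume $n\ge2$.

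Fix an integer $J\ge1$ and numbers $\eta\in(0,1/3)$ and $\chi>0$. We write $O_*(z)$ for a random variable whose $L^r$ norm is at most $C_rz$ for every finite $r$, uniformly in $p$, the candidate bin $m$, and $\xi$. The constants may depend on $n,\alpha,J,\eta$.

**First step: Transmission.** Let $q=\lceil M^{1/J}\rceil$. Place the bins, in order, at the leaves of a $q$-ary tree of depth $J$, padding with empty bins.

Let $\nu_0,\dots,\nu_J$ be the path from the root to bin $m$. Let $w_j$, $L_j$ and $R_j$ be the probability masses inside, to the left of, and to the right of $\nu_j$. Put $C_j=L_j+w_j/2$ and $\Delta_j=C_j-C_{j-1}$. Thus $\Delta_j$ is half the difference between the masses of the left and right siblings of $\nu_j$. The population rank of $(m,\xi)$ is

$$U=C_J+(\xi-\tfrac12)w_J.$$

We use the Fourier code on $q$ symbols. The vector $\bar d_i=(d_{i-1}+d_i)/2$ satisfies $\langle\bar d_i,c_{i'}\rangle=\frac12\operatorname{sign}(i-i')$, with $\operatorname{sign}0=0$. Its norm is at most $\bar\lambda=\pi^{-1}\ln q+0.6$.

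Let $a=b/\|b\|$. Each device sends four streams on disjoint coordinates. The first two have one coordinate per non-root node, and the last two have $q$ coordinates per internal node.

1. At each non-root node containing its first sample, the device sends $\sqrt{\eta E/J}$.
2. At the same nodes, it sends $\sqrt{\eta E/J}$ times $1$, $\frac12$ or $0$, according to whether its second sample is to the left of, inside, or to the right of the node.
3. At each internal node containing its first sample, it sends $\sqrt{\eta E/J}\,c_i$, where $i$ is the child containing that sample.
4. At each internal node containing *exactly one* of its samples, it sends $a_\ell\sqrt{(1-3\eta)E/J}\,c_i$. Here $\ell$ is the local rank of that sample, and $i$ is the child containing it.

Each rank $\ell$ contributes to at most $J$ nodes in stream 4, and different contributions use different nodes. The total energy is therefore at most $E$. The number of coordinates is $(4+o(1))M$, which is eventually at most $T$.

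**Second step: Linear estimates.** The server divides each stream by $K$ times its amplitude factor, $\sqrt{\eta E/J}$ or $\sqrt{(1-3\eta)E/J}$. In streams 1 and 2, it reads the coordinate of $\nu_j$. In streams 3 and 4, it applies $\bar d_i$ at node $\nu_{j-1}$, where $\nu_j$ is child $i$.

All sampling errors are centered averages of $K$ bounded i.i.d. variables. For $j\in[J]$, the four streams therefore yield

$$\hat w_j=w_j+O_*(\epsilon),\qquad\hat A_j=w_jC_j+O_*(\epsilon),$$

$$\tilde\Delta_j=\Delta_j+Z_j+O_*(\epsilon),\qquad\hat B_j=g_j\Delta_j+Z_j'+O_*(\epsilon).$$

Here $g_j=g(L_{j-1},R_{j-1})$, where

$$g(L,R)=n\sum_\ell a_\ell\binom{n-1}{\ell-1}L^{\ell-1}R^{n-\ell}.$$

Indeed, a sample in $\nu_{j-1}$ is alone there with rank $\ell$ exactly when $\ell-1$ other samples lie to the left of the node and $n-\ell$ lie to its right. Note that $g(\beta,\alpha)=\sqrt\rho$.

The channel terms $Z_j,Z'_j$ are independent centered Gaussians, independent of the data and of stream 1. Their variances are known, and are at most $J\bar\lambda^2/(\eta K^2E)$ and $J\bar\lambda^2/((1-3\eta)K^2E)$, respectively. In particular, these terms are $O_*(s)$.

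Set $\hat w_0=1$ and $\hat A_0=\frac12$. Define $\tilde C_j=\frac12+\sum_{i\le j}\tilde\Delta_i$ and

$$\tilde L_j=[\tilde C_j-\hat w_j/2]_0^1,\qquad\tilde R_j=[1-\tilde C_j-\hat w_j/2]_0^1.$$

These estimate $L_j$ and $R_j$ with error $O_*(s)$. Let $g_{\min}>0$ be the minimum of $g$ on $\{(L,R)\in[0,1]^2:L+R\ge\frac12\}$, and put

$$\hat g_j=\max\{g_{\min},\,g(\tilde L_{j-1},\tilde R_{j-1})\}.$$

**Third step: Estimating the rank.** Let $j^*=\max\{j:\hat w_j\ge\delta\}$. Omitting terms whose index exceeds $J$, define

$$\hat U=\frac{\hat A_{j^*}}{\hat w_{j^*}}+\tilde\Delta_{j^*+1}+\sum_{j\ge j^*+2}\frac{\hat B_j}{\hat g_j}+(\xi-\tfrac12)\hat w_J.$$

Since $\hat A_j-C_j\hat w_j=O_*(\epsilon)$ for each of the finitely many $j$, the first term is $C_{j^*}+O_*(\epsilon/\delta)$.

On the event $\{j\ge j^*+2\}$, we have $\hat w_{j-1}<\delta$, so

$$|\Delta_j|\le w_{j-1}\le\delta+O_*(\epsilon).$$

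Moreover, $(\hat g_j-g_j)\mathbb 1\{j\ge j^*+2\}=O_*(s)$. If $w_{j-1}\le\frac12$, this follows from $g_j\ge g_{\min}$ and the Lipschitz continuity of $g$. Otherwise, the indicator is eventually at most $4|\hat w_{j-1}-w_{j-1}|=O_*(\epsilon)$, while $g_j$ and $\hat g_j$ are bounded.

Since

$$\frac{\hat B_j}{\hat g_j}-\Delta_j=\frac{Z'_j+(g_j-\hat g_j)\Delta_j+O_*(\epsilon)}{\hat g_j},$$

Hölder's inequality gives

$$\hat U-U=Z_{j^*+1}+\sum_{j\ge j^*+2}\frac{Z_j'}{\hat g_j}+O_*(s\delta).\tag{18}$$

In particular, $\hat U-U=O_*(s)$ for every $(m,\xi)$.

Suppose now that $|U-\beta|\le\sqrt s$. Because $L_{j-1}\le U\le L_{j-1}+w_{j-1}$, we have $\hat g_j=\sqrt\rho+O_*(\delta+\sqrt s)$ on $\{j\ge j^*+2\}$. Then (18) becomes

$$\hat U-U=S+O_*\big(s(\delta+\sqrt s)\big),\qquad S=Z_{j^*+1}+\rho^{-1/2}\sum_{j\ge j^*+2}Z'_j.$$

The index $j^*$ depends only on stream 1. Given $j^*$, the variable $S$ is therefore centered Gaussian, with a known variance of at most

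$$\tau^2:=\frac{\bar\lambda^2}{K^2E}\Big(\frac J\eta+\frac{J^2}{(1-3\eta)\rho}\Big)=(1+o(1))\,s^2\Big(\frac1{J\eta}+\frac1{(1-3\eta)\rho}\Big).$$

For every candidate bin, the server adds independent Gaussian noise of variance $\tau^2-\operatorname{Var}(S\mid j^*)$ to $\hat U$, obtaining $\hat U'$. Uniformly in $p$, the error $(\hat U'-U)/\tau$ has a bounded fourth moment. It also converges in law to $\mathcal N(0,1)$, uniformly in $p$ and over $|U-\beta|\le\sqrt s$.

**Final step: Coverage and regret.** Include the candidate label when $\hat U'\le\beta+\chi\tau$. Let $\varphi(z)$ be the inclusion probability given $U=\beta+\tau z$.

Uniformly in $p$, we have $\varphi(z)\to\Phi(\chi-z)$ on compact sets. Markov's inequality gives $|\varphi(z)-\mathbb 1\{z\le0\}|\le C/(1+z^4)$. Since $U$ is uniform and $\tau\to0$, it follows that, uniformly in $p$,

$$\frac{\Pr(y\in\Gamma(x))-\beta}\tau\to\int\big(\Phi(\chi-z)-\mathbb 1\{z\le0\}\big)dz=\chi,$$

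$$\frac{D(p)}{\tau^2}\to2\int|z|\,\big|\Phi(\chi-z)-\mathbb 1\{z\le0\}\big|\,dz=1+\chi^2.$$

As $\chi>0$, the protocol is reliable for all sufficiently large $M$. Hence

$$\limsup\,\frac{\inf\sup_pD(p)}{s^2}\le(1+\chi^2)\Big(\frac1{J\eta}+\frac1{(1-3\eta)\rho}\Big).$$

Letting $J\to\infty$ and then $\eta,\chi\to0$ completes the proof. ∎
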